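# The optimal feasibility exponent of a viscosity algorithm for general split equality problems with finite-dimensional kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity algorithm for the general split equality problem (GSEP) averages infinitely many projections. We ask how fast a good choice of weights can make the largest constraint violation decay. Suppose that the GSEP is solvable, that $[A\ \ {-B}]$ has closed range, and that $A^{-1}(\operatorname{ran}B)$ and $B^{-1}(\operatorname{ran}A)$ have dimension at most $m$. With no regularity assumption on the convex sets, we construct weights for which the largest violation at step $n$ is $O(n^{-\min\{1/2,\,2/(m+1)\}}\log^5 n)$. The weights depend on the problem, but not on the contraction or the starting point. For every $m$, this exponent is optimal on the class, among all parameter sequences fixed before the contraction whose viscosity coefficients have infinite sum. Thus infinitely many constraints have the same optimal exponent as one pair of constraints exactly when $m\le 3$. For problems with a Slater point, the optimal exponent is $2/(m+1)$.

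**Keywords:** general split equality problem; viscosity algorithm; rate of convergence; error bound; choice of weights

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, not both zero, and let $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ be closed convex sets. The general split equality problem (GSEP) of Chen, Wang and Zhang [1] is to find

$$x\in\bigcap_{i=1}^\infty C_i,\qquad y\in\bigcap_{i=1}^\infty Q_i\qquad\text{with}\quad Ax=By. \tag{1.1}$$

With one pair of sets, this is the split equality problem (SEP) of [2]. Put $H=H_1\times H_2$, $S_i=C_i\times Q_i$, $G(x,y)=Ax-By$ and $L=\|G\|^2$, and denote the solution set by $\Omega$.

The algorithm of [1], which adapts that of Eslamian and Latif [3], is

$$w_{n+1}=\alpha_nw_n+\beta_nf(w_n)+\sum_{i=1}^\infty\gamma_{n,i}P_{S_i}(I-\lambda_{n,i}G^*G)w_n. \tag{1.2}$$

Here $f:H\to H$ is a contraction, and the target is the point $w^*=P_\Omega f(w^*)$. We call the parameters *admissible* if they are nonnegative, $\alpha_n+\beta_n+\sum_i\gamma_{n,i}=1$, $\sum_n\beta_n=\infty$ and $0<\lambda_{n,i}<2/L$.

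In (1.2), infinitely many constraints share a total weight of at most one, so most of them are hardly enforced. It is natural to ask how the weight should be distributed, and how fast the *largest violation*

$$V(w)=\max\Big\{\|Ax-By\|,\ \sup_i d(x,C_i),\ \sup_i d(y,Q_i)\Big\},\qquad w=(x,y),$$

can then tend to zero.

Earlier rate results do not answer this question. The fixed point residual of a viscosity or Halpern iteration can be made $O(1/n)$ [4, 5], but the resulting bound for the $i$th constraint deteriorates as its weight decreases. Rates for the distance to the solution set have been derived from assumed error bounds. Barros, Guigues, Behling and Santos [6] assume Hölder regularity of finitely many sets. Necoara, Richtárik and Patrascu [7] assume linear regularity in the mean for random projections. Sulaver [8], whose work is closest to ours, treats countably many mappings under a weighted Hölder error bound, and finds sharp weight-dependent rates for coordinate projections. Without such assumptions, Renegar and Zhou [9] control all constraints outside a set of small probability. Sampling methods for semi-infinite programs, such as [10], use Lipschitz dependence of the constraints on a finite-dimensional index.

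We make no regularity assumption on the sets and use only the following hypothesis, in which $m\ge1$ is an integer.

**(H$_m$)** $\Omega\neq\emptyset$, the range of $G$ is closed, and $A^{-1}(\operatorname{ran}B)$ and $B^{-1}(\operatorname{ran}A)$ have dimension at most $m$.

For $C_i\subseteq\mathbb R^N$ and $Q_i\subseteq\mathbb R^M$, as in [1, Section 3], every solvable GSEP satisfies (H$_m$) with $m=\max\{N,M\}$. Put

$$p=\max\{2,(m+1)/2\}.$$

We show that under (H$_m$) an error bound for $V$ can always be created by the choice of weights (Proposition 3.1). It gives $V(w_n)=O(n^{-1/p}\log^5n)$ for every $f$ and $w_0$ (Theorem 3.2). With a Slater point, the distance to $\Omega$ decays with exponent $2/(m+1)$ (Theorem 3.4). Neither exponent can be improved on its class of problems by any admissible parameters fixed before $f$, even if they vary with $n$ (Theorem 3.5).

## 2 Preliminaries

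Write $Z=\ker G$ and $\bar w=P_Zw$. The projections of $Z$ to $H_1$ and $H_2$ are $A^{-1}(\operatorname{ran}B)$ and $B^{-1}(\operatorname{ran}A)$. Hence (H$_m$) gives $\dim Z\le2m$. Since the range of $G$ is closed, $G$ and $G^*G$ are bounded below on $Z^\perp$. The contraction constant of $f$ is denoted by $\kappa$, and $c$ denotes a constant that may change from line to line.

The *constraint functions* with index $i$ are $g(x,y)=d(x,C_i)$ (first kind) and $g(x,y)=d(y,Q_i)$ (second kind). They are convex and $1$-Lipschitz, and so is their supremum $F$ over all indices and both kinds. For $v=(x,y)$, let $r_g(v)$ be $(x-P_{C_i}x,0)$ or $(0,y-P_{Q_i}y)$, according to the kind of $g$. The *tangent* of $g$ at $v$ is

$$\ell_{g,v}(z)=g(v)+\Big\langle \frac{r_g(v)}{g(v)},z-v\Big\rangle\quad\text{if } g(v)>0,\qquad \ell_{g,v}=0\quad\text{if } g(v)=0 .$$

It is affine and $1$-Lipschitz, and depends only on the same component as $g$. Moreover $\ell_{g,v}\le g$, $\ell_{g,v}(v)=g(v)$, and

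$$\langle r_g(v),v-z\rangle=g(v)\big(g(v)-\ell_{g,v}(z)\big). \tag{2.1}$$

By *weights* we mean numbers $\gamma_i>0$ with $\sum_i\gamma_i=1$. We write $\gamma_g=\gamma_i$ when $g$ has index $i$, so that $\sum_g\gamma_g=2$. Weights and a step size $\lambda\in(0,2/L)$ define the nonexpansive mapping

$$T=\sum_i\gamma_iP_{S_i}(I-\lambda G^*G)$$

and the admissible parameters

$$\beta_n=\frac{\log(n+2)}{n+2},\qquad \alpha_n=\frac{1-\beta_n}2,\qquad \gamma_{n,i}=\alpha_n\gamma_i,\qquad \lambda_{n,i}=\lambda . \tag{2.2}$$

These satisfy conditions (i)–(iii) of [1, Theorem 3.2], although we shall not use that theorem.

**Lemma 2.1** (John [11]) *Let $K$ be a compact convex set with nonempty interior in an $s$-dimensional real vector space. There are a point $z^\circ$ and a Euclidean norm with closed unit ball $\mathbb B$ such that $z^\circ+\mathbb B\subseteq K\subseteq z^\circ+s\mathbb B$.*

The next lemma adapts the polytope approximation argument of Dudley [12] and of Bronshtein and Ivanov [13] to half-spaces taken from a prescribed family.

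**Lemma 2.2** *Let $(E,|\cdot|)$ be a Euclidean space, $R\ge1$, $0<\eta\le\sigma$ and $\theta\in\mathbb R$. Let $\mathcal L$ be a nonempty family of affine functions on $E$ with $\ell(0)\le\theta-\eta$, whose gradients have norm at most $\sigma$ and lie in a subspace of dimension at most $m$. Then there is $\mathcal M\subseteq\mathcal L$ with at most $c(m,R)(\sigma/\eta)^{(m-1)/2}$ members such that, for $|z|\le R$,*

$$\sup_{\ell\in\mathcal L}\ell(z)>\theta\quad\Longrightarrow\quad \ell(z)>\theta-\eta\ \text{ for some }\ell\in\mathcal M .$$

*Proof* After an orthogonal projection we may assume $\dim E\le m$. Let $h=\sup_{\mathcal L}\ell$, a Lipschitz function, and let $W=\{z:|z|\le R,\ h(z)=\theta\}$. By compactness, each $z\in W$ has an affine function $\ell_z\le h$ with $\ell_z(z)=\theta$ which is a locally uniform limit of members of $\mathcal L$. Its gradient is nonzero because $\ell_z(0)<\theta$.

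Choose $z_1,z_2,\ldots\in W$, for as long as possible, so that $\ell_{z_j}(z_l)\le\theta-\eta/2$ for $j<l$. Let $\nu_j$ be the normalized gradient of $\ell_{z_j}$. For $j<l$,

$$\langle\nu_j,z_j-z_l\rangle\ge\frac{\eta}{2\sigma},\qquad \langle\nu_l,z_l-z_j\rangle\ge0 .$$

Take $t_j\ge R$ such that $s_j=z_j+t_j\nu_j$ has norm $2R$. Then

$$\langle s_j-s_l,z_j-z_l\rangle\ge|z_j-z_l|^2+\frac{R\eta}{2\sigma},$$

and hence $|s_j-s_l|\ge\sqrt{2R\eta/\sigma}$. A sphere of radius $2R$ contains at most $c(m,R)(\sigma/\eta)^{(m-1)/2}$ points so separated, so the process stops within that many steps.

When it stops, each $z\in W$ satisfies $\ell_{z_j}(z)>\theta-\eta/2$ for some $j$. Form $\mathcal M$ by replacing each $\ell_{z_j}$ with a member of $\mathcal L$ that is within $\eta/2$ of it on $\{|z|\le R\}$. If $|z|\le R$ and $h(z)>\theta$, then $tz\in W$ for some $t\in(0,1)$. Some $\ell\in\mathcal M$ has $\ell(tz)>\theta-\eta\ge\ell(0)$, and therefore $\ell(z)\ge\ell(tz)>\theta-\eta$. □

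**Lemma 2.3** *Assume* (H$_m$) *and $0\in\Omega$. Fix weights, $\lambda\in(0,2/L)$ and $b>0$. There is $c_0\ge1$ with the following property. If $\|w\|\le b$ and $\|w-Tw\|\le\rho$, then $v=w-\lambda G^*Gw$ and $r=\sum_g\gamma_gr_g(v)$ satisfy*

$$\|Gw\|^2\le c_0\rho,\qquad \|v-\bar w\|^2\le\|w-\bar w\|^2\le c_0\rho,\qquad \sum_g\gamma_g\,g(v)^2\le c_0\rho, \tag{2.3}$$

$$\langle r,v-z\rangle\le c_0\rho\,(1+\|z\|)\qquad\text{for all } z\in Z. \tag{2.4}$$

*Proof* Since $0\in S_i$, we have $\|P_{S_i}v\|^2\le\|v\|^2-d(v,S_i)^2$. Therefore

$$\|Tw\|^2\le\|w\|^2-\lambda(2-\lambda L)\|Gw\|^2-\sum_g\gamma_g\,g(v)^2 .$$

Also $\|w\|^2-\|Tw\|^2\le2b\rho$. Now (2.3) follows, because $G$ is bounded below on $Z^\perp$ and the nonexpansive mapping $I-\lambda G^*G$ fixes $\bar w$. Next,

$$w-Tw=\lambda G^*Gw+r. \tag{2.5}$$

As $\|v\|\le b$ and $\|Gv\|=\|(I-\lambda GG^*)Gw\|\le\|Gw\|$, for $z\in Z$ we obtain

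$$\langle r,v-z\rangle=\langle w-Tw,v-z\rangle-\lambda\langle Gw,Gv\rangle\le\rho(b+\|z\|)+\lambda\|Gw\|^2 .$$

This gives (2.4). □

The last two lemmas are standard viscosity estimates, see Xu [14] and Sabach and Shtern [4]. We prove them in the form needed here.

**Lemma 2.4** *If $\Omega\ne\emptyset$ and the parameters are admissible, then $\{w_n\}$ is bounded and*

$$\|w_{n+1}-w^*\|^2\le\big(1-(1-\kappa)\beta_n\big)\|w_n-w^*\|^2+2\beta_n\|f(w^*)-w^*\|\,d(w_{n+1},\Omega). \tag{2.6}$$

*In particular, $d(w_n,\Omega)\to0$ implies $w_n\to w^*$.*

*Proof* Write $w_{n+1}-w^*=\xi+\zeta$ with $\zeta=\beta_n(f(w^*)-w^*)$. Each mapping $P_{S_i}(I-\lambda_{n,i}G^*G)$ is nonexpansive and fixes $w^*$, so $\|\xi\|\le(1-(1-\kappa)\beta_n)\|w_n-w^*\|$. Boundedness follows by induction.

For (2.6), use $\|\xi+\zeta\|^2\le\|\xi\|^2+2\langle\zeta,\xi+\zeta\rangle$ and $\langle f(w^*)-w^*,P_\Omega w_{n+1}-w^*\rangle\le0$. The last assertion follows from (2.6) because $\sum_n\beta_n=\infty$. □

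**Lemma 2.5** *Let $\Omega\neq\emptyset$ and use the parameters* (2.2). *Then $\|w_n-Tw_n\|=O(n^{-1}\log n)$. Moreover, if $e_n=n^{-s}\log^tn$ with $s,t\ge0$ and $d(w_n,\Omega)=O(e_n)$, then $\|w_n-w^*\|^2=O(e_n)$.*

*Proof* Suppose that nonnegative numbers $a_n$ satisfy, for large $n$,

$$a_{n+1}\le\big(1-(1-\kappa)\beta_n\big)a_n+c\beta_ne_n. \tag{2.7}$$

Since $n\beta_n\to\infty$, eventually $e_{n+1}\ge(1-\frac12(1-\kappa)\beta_n)e_n$. From then on, a bound $a_n\le Me_n$ with $M\ge2c/(1-\kappa)$ passes from $n$ to $n+1$. Thus $a_n=O(e_n)$. Applied to (2.6), this proves the second assertion.

With $U=(I+T)/2$, the iteration reads $w_{n+1}=\beta_nf(w_n)+(1-\beta_n)Uw_n$. Subtract two consecutive instances, and use boundedness and $|\beta_n-\beta_{n-1}|=O(\beta_n/n)$. This gives (2.7) for $a_n=\|w_n-w_{n-1}\|$ and $e_n=1/n$. Finally, $\|w_n-Uw_n\|\le\|w_{n+1}-w_n\|+c\beta_n$. □

## 3 Main results

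We begin with the error bound. Its proof sorts the tangents by slope. Many steep tangents are needed to describe the constraints, but each of them needs little weight. The two effects balance when $m=3$.

**Proposition 3.1** *Under* (H$_m$) *there are weights with the following property. For every $\lambda\in(0,2/L)$ and every bounded set $D\subseteq H$ there is $c$ such that*

$$V(w)\le c\,\rho^{1/p}\log^4(1/\rho)$$

*whenever $w\in D$, $0<\rho\le1/2$ and $\|w-Tw\|\le\rho$.*

*Proof* Translating by a solution, we may assume $0\in\Omega$. If $Z=\{0\}$, then (2.3) proves the assertion for any weights, so let $Z\ne\{0\}$. For each large integer $k$ put

$$\varepsilon=2^{-k},\qquad \eta=k^2\varepsilon^{2/p},\qquad\text{so that}\quad \varepsilon\le\eta\le1 .$$

For each such $k$ we shall require finitely many lower bounds on the weights.

*Step 1: a norm adapted to the scale.* Let

$$K=\{z\in Z:\|z\|\le k,\ F(z)\le\varepsilon\}.$$

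This compact convex set contains the ball of radius $\varepsilon$ about $0$ in $Z$. By Lemma 2.1 there are $z^\circ\in K$ and a Euclidean norm $|\cdot|$ on $Z$, with unit ball $\mathbb B$, such that

$$z^\circ+\mathbb B\subseteq K\subseteq z^\circ+2m\mathbb B .$$

For a tangent $\ell$, define its slope by $\operatorname{sl}(\ell)=\max_{h\in\mathbb B}\big(\ell(z^\circ+h)-\ell(z^\circ)\big)$. Since $\|h\|\le k$ on $\mathbb B$ and $\ell\le F\le\varepsilon$ on $K$,

$$\operatorname{sl}(\ell)\le k,\qquad \ell(z^\circ)\le\varepsilon-\operatorname{sl}(\ell). \tag{3.1}$$

Take a $\frac12$-net, in the norm $|\cdot|$, of the sphere $\{z\in Z:|z-z^\circ|=2m+1\}$, with at most $c(m)$ points. No net point $\zeta$ lies in $K$. Thus either $\|\zeta\|>k$, or we can choose a constraint function $g$ with $g(\zeta)>\varepsilon$. Let $\mathcal G_0$ be the set of functions so chosen, and put $R=4m+2$. Then

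$$K':=\{z\in Z:\|z\|\le k,\ g(z)\le\varepsilon\text{ for all }g\in\mathcal G_0\}\subseteq z^\circ+R\mathbb B. \tag{3.2}$$

Indeed, $K'$ is convex, contains $z^\circ+\mathbb B$, and misses the net. If it contained a point $z$ with $|z-z^\circ|=R$, it would contain $\frac12(z+z^\circ)+\frac12\mathbb B$, which meets the net. We require

$$\gamma_g\ge k^{-2}\qquad(g\in\mathcal G_0). \tag{3.3}$$

*Step 2: choice of the weights.* Put

$$\sigma_j=2^j\eta,\qquad \theta_j=(R+1+2j)\eta\qquad(j\ge0).$$

Let $J$ be the least integer with $\sigma_J\ge k$. Then $2^J\le2k/\eta$ and $J\le3k$. Let $\mathcal L_j$ consist of all tangents $\ell_{g,v}$, with $v\in H$ arbitrary, whose slope is at most $\sigma_j$. By (3.1), $\mathcal L_J$ contains every tangent.

On $Z$, the tangents of one kind are constant along a common subspace of codimension at most $m$. Also $\ell(z^\circ)\le\varepsilon\le\theta_j-\eta$. For $1\le j\le J$ we may therefore apply Lemma 2.2 in $(Z,|\cdot|)$, with origin $z^\circ$, to the members of $\mathcal L_j$ of each kind. Replace each selected tangent by its constraint function. We obtain a set $\mathcal G_j$ of at most $c(m)2^{j(m-1)/2}$ constraint functions such that, for $z\in z^\circ+R\mathbb B$,

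$$\sup_{\ell\in\mathcal L_j}\ell(z)>\theta_j\quad\Longrightarrow\quad g(z)>\theta_{j-1}+\eta\ \text{ for some }g\in\mathcal G_j. \tag{3.4}$$

We require

$$\gamma_g\ge2^{2-j}\varepsilon^2/\eta^2\qquad(g\in\mathcal G_j,\ 1\le j\le J). \tag{3.5}$$

Since $p-2=\max\{0,(m-3)/2\}$, the lower bounds in (3.5) add up to at most

$$c\,\frac{\varepsilon^2}{\eta^2}\sum_{j=1}^J2^{j(m-3)/2}\le c\,\frac{\varepsilon^2}{\eta^2}\,k\Big(\frac{k}{\eta}\Big)^{p-2}=c\,k^{-p-1},$$

with constants depending only on $m$. Hence the lower bounds (3.3) and (3.5), taken over all $k\ge k_0$, have sum at most $1/2$ when $k_0$ is large. Fix weights that satisfy all of them.

*Step 3: location of a point with small residual.* Let $\|w\|\le b$ and $\|w-Tw\|\le\rho$, and use the notation of Lemma 2.3. As $V$ is bounded on bounded sets, it suffices to treat small $\rho$. Let $k$ be the largest integer with

$$4c_0k^2\rho\le4^{-k}. \tag{3.6}$$

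For small $\rho$ we have $k\ge\max\{k_0,b\}$, and we use the objects constructed for this $k$. Lemma 2.3 gives

$$\|Gw\|\le\frac\varepsilon2,\qquad \|v-\bar w\|\le\|w-\bar w\|\le\frac\varepsilon2,\qquad \langle r,v-z^\circ\rangle\le\frac{\varepsilon^2}2. \tag{3.7}$$

By (2.3) and (3.3), each $g\in\mathcal G_0$ satisfies $g(v)\le\varepsilon/2$, and hence $g(\bar w)\le\varepsilon$. So $\bar w\in z^\circ+R\mathbb B$ by (3.2).

By (2.1) and (3.1), every constraint function satisfies

$$\langle r_g(v),v-z^\circ\rangle\ge g(v)\big(g(v)-\varepsilon\big)\ge-\varepsilon^2/4 .$$

Since $\sum_g\gamma_g=2$, the last inequality in (3.7) therefore bounds each term of $\langle r,v-z^\circ\rangle$:

$$\gamma_g\langle r_g(v),v-z^\circ\rangle\le\varepsilon^2\qquad\text{for every } g. \tag{3.8}$$

*Step 4: induction on the slope.* We claim that

$$\sup_{\ell\in\mathcal L_j}\ell(\bar w)\le\theta_j\qquad(0\le j\le J). \tag{3.9}$$

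For $\ell\in\mathcal L_0$ we have $\ell(\bar w)\le\varepsilon+R\eta\le\theta_0$. Suppose that (3.9) holds for $j-1$ and fails for $j$. By (3.4), some $g\in\mathcal G_j$ has $g(\bar w)>\theta_{j-1}+\eta$. Let $\ell=\ell_{g,v}$. By (3.7),

$$g(v)\ge\eta,\qquad \ell(\bar w)\ge g(v)-\varepsilon/2\ge g(\bar w)-\varepsilon>\theta_{j-1}.$$

The induction hypothesis forces $\operatorname{sl}(\ell)>\sigma_{j-1}$. Now (2.1), (3.1) and (3.5) give

$$\gamma_g\langle r_g(v),v-z^\circ\rangle\ge\gamma_g\,g(v)\big(g(v)-\varepsilon+\sigma_{j-1}\big)\ge\gamma_g\,2^{j-1}\eta^2\ge2\varepsilon^2 .$$

This contradicts (3.8), so (3.9) holds.

Every $\ell_{g,\bar w}$ belongs to $\mathcal L_J$, so $F(\bar w)\le\theta_J$. With (3.7) we obtain

$$V(w)\le\theta_J+\varepsilon/2\le ck^3\varepsilon^{2/p}.$$

Inequality (3.6) gives $k\le\log(1/\rho)$, and the maximality of $k$ gives $\varepsilon^2\le64c_0k^2\rho$. Since $p\ge2$, the assertion follows. □

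**Theorem 3.2** *Assume* (H$_m$). *Take the weights of Proposition* 3.1, *any $\lambda\in(0,2/L)$, and the parameters* (2.2). *For every contraction $f$ and every $w_0$, the sequence* (1.2) *converges strongly to $w^*=P_\Omega f(w^*)$, and*

$$V(w_n)=O\big(n^{-\min\{1/2,\;2/(m+1)\}}\log^5n\big).$$

*For $f=0$, the limit is the minimum norm solution of* (1.1).

*Proof* The rate follows from Lemmas 2.4 and 2.5 and Proposition 3.1. In particular $Gw_n\to0$, so $w_n-\bar w_n\to0$. Since $Z$ is finite-dimensional, $\{w_n\}$ is relatively compact. Its cluster points are zeros of $V$ and hence lie in $\Omega$. Thus $d(w_n,\Omega)\to0$, and Lemma 2.4 applies. □

The error bound also applies to ordinary convex feasibility problems.

**Corollary 3.3** *Let $C_1,C_2,\ldots\subseteq\mathbb R^m$ be closed convex sets with a common point. There are weights such that, for $x$ in any bounded set and $0<\rho\le1/4$,*

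$$\Big\|x-\sum_i\gamma_iP_{C_i}x\Big\|\le\rho\quad\Longrightarrow\quad\sup_id(x,C_i)\le c\,\rho^{1/p}\log^4(1/\rho),$$

*where $c$ depends only on the family and the bounded set.*

*Proof* Apply Proposition 3.1 with $A=B=I$, $Q_i=C_i$ and $w=(x,x)$. □

A *Slater point* of (1.1) is a point of $\ker G$ in the interior of $\bigcap_iS_i$.

**Theorem 3.4** *Assume* (H$_m$) *and suppose that there is a Slater point. There are weights such that, with the parameters* (2.2) *and any $\lambda\in(0,2/L)$, every contraction $f$ and every $w_0$ give*

$$V(w_n)+d(w_n,\Omega)=O\big(n^{-2/(m+1)}\log^3n\big),\qquad \|w_n-w^*\|=O\big(n^{-1/(m+1)}\log^{3/2}n\big).$$

*Proof* After a translation, every $S_i$ contains the closed ball of some fixed radius $\tau>0$ about $0$.

For $k\ge1$, apply Lemma 2.2 on $Z$ to the tangents of each kind, with the norm $\|\cdot\|/k$ and with $R=1$, $\sigma=k$, $\eta=2^{-k}$, $\theta=2\eta$. We obtain a set $\mathcal F_k$ of at most $c(m)(k2^k)^{(m-1)/2}$ constraint functions. Whenever $z\in Z$, $\|z\|\le k$ and $F(z)>2\eta$, some $g\in\mathcal F_k$ has $g(z)>\eta$. For sufficiently small $a\in(0,1)$ there are weights with

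$$\gamma_g\ge ak^{-2}(k2^k)^{-(m-1)/2}\qquad(g\in\mathcal F_k,\ k\ge1).$$

Let $\|w\|\le b$ and $\|w-Tw\|\le\rho$, and use the notation of Lemma 2.3. If $g(v)>0$, then $\ell_{g,v}$ has a unit gradient and is nonpositive on the ball of radius $\tau$. So $\ell_{g,v}(0)\le-\tau$. Now (2.1) and (2.4), with $z=0$, give

$$\|r\|\le\sum_g\gamma_g\,g(v)\le c_0\rho/\tau .$$

By (2.5), also $\|G^*Gw\|\le c\rho$. Thus there is a constant $c_1$ with

$$\sum_g\gamma_g\,g(v)+\|w-\bar w\|\le c_1\rho. \tag{3.10}$$

Let $k$ be the largest integer with $c_1\rho\le\frac a2k^{-(m+3)/2}2^{-k(m+1)/2}$, and put $\eta=2^{-k}$. For small $\rho$ we have $k\ge b$. Also $\|v-\bar w\|\le\|w-\bar w\|\le\eta/2$. If $F(\bar w)>2\eta$, some $g\in\mathcal F_k$ has $g(v)>\eta/2$. Then $\gamma_g\,g(v)>c_1\rho$, contrary to (3.10).

Hence $F(\bar w)\le2\eta$, and $d(\bar w,S_i)\le3\eta$ for all $i$. As in Robinson's error bound [15], the point $\tau\bar w/(\tau+3\eta)$ is then a convex combination of $P_{S_i}\bar w$ and a point of norm at most $\tau$. It lies in every $S_i$, and hence in $\Omega$. By the maximality of $k$,

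$$d(w,\Omega)\le c\eta\le c\,\rho^{2/(m+1)}\log^2(1/\rho).$$

Since $V\le c\,d(\cdot,\Omega)$, Lemma 2.5 completes the proof. □

We now show that the exponents for $V$ in Theorems 3.2 and 3.4 are optimal. The parameters may depend on the problem and on $n$ in any way.

**Theorem 3.5**

(a) *For every $m\ge1$ there is a GSEP satisfying* (H$_m$), *with a Slater point, that has the following property. For all admissible parameters there is a constant mapping $f$ such that, with $w_0=0$,*

$$\limsup_{n\to\infty}n^qV(w_n)=\infty\qquad\text{for every } q>2/(m+1).$$

(b) *There are a GSEP satisfying* (H$_1$), *with all $S_i$ equal, and a constant mapping $f$ such that, for all admissible parameters and all $w_0$,*

$$\limsup_{n\to\infty}n^qV(w_n)=\infty\qquad\text{for every } q>1/2 .$$

*Proof* (a) Let $H_1=H_2=H_3=\mathbb R^m$ and $A=B=I$. Take a sequence $\{a_i\}$ dense in the unit sphere, and put

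$$C_i=Q_i=\{x:\langle a_i,x\rangle\le1\}.$$

Then $\Omega=\{(x,x):\|x\|\le1\}$, and $0$ is a Slater point. Let $f\equiv(u,u)$ with $2\le\|u\|\le3$. The iterates have the form $w_n=(x_n,x_n)$, where $x_n=x_n(u)$ is continuous in $u$ and

$$x_{n+1}=x_n+\beta_n(u-x_n)-h_n,\qquad h_n=\sum_i\gamma_{n,i}\big(\langle a_i,x_n\rangle-1\big)_+a_i. \tag{3.11}$$

Moreover $V(w_n)=(\|x_n\|-1)_+\ge\|h_n\|$.

Suppose that the conclusion fails for every such $u$. By Baire's theorem, there are a closed ball $D$ inside the shell $2\le\|u\|\le3$, an integer $M$, and a rational $q$ with $q(m-1)<2<q(m+1)$ such that

$$\|x_n(u)\|\le1+\delta_n,\qquad \delta_n:=Mn^{-q}\qquad(u\in D,\ n\ge1).$$

We shall deduce that $\sum_n\beta_n<\infty$.

First we locate the iterates. With $\hat u=u/\|u\|$, inequality (2.6) gives

$$\|x_{n+1}-\hat u\|^2\le(1-\beta_n)\|x_n-\hat u\|^2+4\beta_n\delta_{n+1}.$$

Hence $x_n(u)\to\hat u$ uniformly on $D$. For large $n$ and all $u\in D$ it follows that $\|u-x_n\|\le3$ and $\langle u-x_n,x_n/\|x_n\|\rangle\ge1/2$. By (3.11),

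$$\|x_{n+1}\|\ge\|x_n\|+\beta_n/2-\|h_n\|. \tag{3.12}$$

Thus the norm grows by at least $\beta_n/2$ while it is below $1$, and once it is at least $1$ it remains so. As $\sum_n\beta_n=\infty$, we have $1\le\|x_n(u)\|\le1+\delta_n$ for all large $n$, uniformly on $D$.

Let $D'$ be the ball concentric with $D$ of half its radius, and let $\Sigma=\{y/\|y\|:y\in D'\}$. This set has positive surface measure (counting measure if $m=1$). The mappings $\psi_n(u)=\|u\|x_n(u)/\|x_n(u)\|$ tend to the identity uniformly on $D$. For large $n$ and all $y\in D'$, the mapping $u\mapsto y+u-\psi_n(u)$ therefore sends $D$ into itself, and has a fixed point by Brouwer's theorem. So every $\xi\in\Sigma$ equals $x_n(u)/\|x_n(u)\|$ for some $u\in D$.

Next we find a direction that receives little weight. Fix a large $n$, and put $\delta=\delta_n$ and $N=\lceil\delta^{-(m-1)/2}\rceil$. For a unit vector $\xi$ let

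$$\Gamma(\xi)=\sum_{j=n}^{n+N-1}\ \sum_{i:\ \|a_i-\xi\|\le3\sqrt\delta}\gamma_{j,i}.$$

The integral of $\Gamma$ over the sphere is at most $cN\delta^{(m-1)/2}\le2c$. Hence some $\xi\in\Sigma$ has $\Gamma(\xi)\le\Gamma_0$, where $\Gamma_0$ does not depend on $n$. Choose $u\in D$ with $x_n/\|x_n\|=\xi$. Then $\|x_n-\xi\|\le\delta$.

Suppose that $\|x_j-\xi\|\le\sqrt\delta$ for $n\le j\le l$, where $l<n+N$. If $\langle a_i,x_j\rangle>1$ for such a $j$, then

$$\|a_i-x_j\|^2<\|x_j\|^2-1\le3\delta,$$

and so $\|a_i-\xi\|\le3\sqrt\delta$. Consequently $\sum_{j=n}^l\|h_j\|\le\Gamma_0\delta$. Summing (3.12) and using $\|x_{l+1}\|-\|x_n\|\le\delta$, we get

$$\sum_{j=n}^l\beta_j\le2(1+\Gamma_0)\delta. \tag{3.13}$$

Now (3.11) gives $\|x_{l+1}-\xi\|\le7(1+\Gamma_0)\delta\le\sqrt\delta$, because $n$ is large. By induction, (3.13) holds with $l=n+N-1$.

Since $q(m-1)<2$, we have $N\le n$ for large $n$, and hence $\delta\le2^q\delta_j$ for $n\le j<n+N$. Therefore

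$$\sum_{j=n}^{n+N-1}\beta_j\le cN\delta^{(m+1)/2}\le c\sum_{j=n}^{n+N-1}j^{-q(m+1)/2}.$$

Sum over consecutive blocks of this form. As $q(m+1)>2$, we obtain $\sum_n\beta_n<\infty$, contrary to admissibility.

(b) Define $\varphi(s)=0$ for $s\le0$ and $\varphi(s)=e^{-1/s}$ for $0<s\le1/2$, and continue $\varphi$ by its tangent line for $s>1/2$. This function is convex, continuously differentiable and $1$-Lipschitz. For each $\omega\in(0,1)$ it satisfies $0\le\varphi'\le c_\omega\varphi^\omega$.

Take $H_1=\mathbb R^2$, $H_2=H_3=\mathbb R$, $A(s,t)=t$, $B=0$, $Q_i=\mathbb R$ and

$$C_i=C=\{(s,t):t\ge\varphi(s)\}.$$

Then (H$_1$) holds. Let $f\equiv((1,0),0)$, let $(s_n,t_n)$ be the $H_1$-component of $w_n$, and put $V_n=V(w_n)$. Suppose that $V_n=O(n^{-q})$ with $q>1/2$, and choose $\omega$ with $q(1+\omega)>1$.

The point $v=(s_n,(1-\lambda_{n,i})t_n)$ is within $3V_n$ of $C$. If $v\notin C$, then $P_Cv=(s',\varphi(s'))$ for some $s'$, and

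$$v-P_Cv=\mu\,(\varphi'(s'),-1),\qquad 0<\mu\le3V_n .$$

Thus $\varphi(s')\le|t_n|+\mu\le4V_n$, and the projection decreases the first coordinate by at most $cV_n^{1+\omega}$. It follows that

$$s_{n+1}\ge s_n+\beta_n(1-s_n)-cV_n^{1+\omega}.$$

Since $\varphi(s_n)\le3V_n\to0$, eventually $s_n\le1/2$. But $\sum_nV_n^{1+\omega}<\infty$ and $\sum_n\beta_n=\infty$, so the last inequality forces $s_n\to\infty$. This is a contradiction. □

**Remark 3.6** For $m\ge3$, the logarithmic factor in Proposition 3.1 cannot be replaced by a constant. Take the example in Theorem 3.5(a) with any weights. The measure with masses $\gamma_i$ at the points $a_i$ is singular, so it gives mass $o(t^{m-1})$ to the cap of radius $t$ about almost every unit vector $\xi$. At $w=(1+\delta)(\xi,\xi)$ we then have $V(w)=\delta$ and $\|w-Tw\|=o(\delta^{(m+1)/2})$ as $\delta\downarrow0$.

**Remark 3.7** No rate is possible if the dimension bound is dropped, or if the parameters are fixed before the sets. Let $A=B=I$, and fix admissible parameters and positive numbers $e_n\to0$. Choose $n_1<n_2<\cdots$ and $1=i_0<i_1<\cdots$ with

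$$e_{n_l}\le4^{-l},\qquad \sum_{j<n_l}\sum_{i\ge i_l}\gamma_{j,i}\le\frac12\qquad(l\ge1).$$

In both examples below, $f\equiv w_0=(u,u)$ and $w_n=(x_n,x_n)$.

- In $\ell^2$, take $C_i=Q_i=\{x:x(i)=0\}$, a coordinate model of the kind studied in [8]. Let $u(i_l)=2^{-l}$ for $l\ge1$, with all other coordinates zero. Then $0\le x_n(i)\le u(i)$ and $x_{n+1}(i)\ge x_n(i)-\gamma_{n,i}u(i)$.
- In $\mathbb R$, take $u=1$ and $C_i=Q_i=(-\infty,2^{-l}]$ for $i_{l-1}\le i<i_l$. Then $x_{n+1}\ge(1-\sum_{i\ge i_l}\gamma_{n,i})\min\{x_n,2^{-l}\}$.

In each case $V(w_{n_l})\ge2^{-l-1}$, so $V(w_n)$ is not $O(e_n)$.

**Remark 3.8** Theorem 3.5 does not cover parameters chosen with knowledge of $f$ or of the iterates. We have not optimized the powers of the logarithms, and we make no claim about the cost of computing the weights. For the error $\|w_n-w^*\|$ on problems with a Slater point, Theorems 3.4 and 3.5(a) place the optimal exponent between $1/(m+1)$ and $2/(m+1)$, but do not determine it.
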